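\documentclass[10pt,twocolumn,twoside]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{problem}{Problem}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{A Short Convergence Proof for Fully Distributed State Estimation and Cooperative Stabilization of LTI Plants}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Adaptive coupling gains let a network estimate and stabilize a linear time-invariant (LTI) plant without knowing its own topology. Duan, Lv, Wen, and Ogorza{\l}ek proposed such a strategy and proved that it converges over every strongly connected directed graph with at least two nodes, provided that two closed-loop matrices are Hurwitz. This paper gives a short, self-contained proof of their theorem. First, a fixed norm of the errors is shown to satisfy a stable scalar differential inequality, driven by the deficits of the gains below a threshold. Next, the adaptive law bounds the squared driving term by an exact derivative, so that this term is square integrable. No quartic Lyapunov function, diagonal stability theorem, or Barbalat's lemma is needed. Under the same hypotheses, the proof also shows that the additional quadratic coupling gain, introduced to handle directed graphs, can be deleted. Finally, the low-dimensional gain conditions, pure state estimation, and a bound for a modified law under bounded noise with bounded measurement-noise rate follow in a few lines each.
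\end{abstract}

\section{Introduction}
When several agents share the sensors and actuators of one plant, none of them may be able to observe or control it alone. They must exchange estimates, and the strength of this exchange usually has to exceed a threshold that depends on the whole network. A fully distributed design lets each agent adapt its own gain instead. The resulting closed loop is nonlinear, and its convergence analysis is the subject of this paper.

\subsection{Literature Review and Motivations}
Over directed graphs, adaptive consensus protocols commonly combine an integral gain with a second, state-dependent gain. Li et al. \cite{li} used a multiplicative second gain, and Lv et al. \cite{lv} used an additive one. The device remains in use, for instance for stochastic agents \cite{hou}. For multi-channel plants, the recent design of Zhao et al. \cite{zhao} avoids sharing feedback gains, but assumes an undirected graph and a sufficiently large common coupling gain.

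Duan et al. \cite{duan} used an additive second gain to achieve joint estimation and stabilization over strongly connected directed graphs. Their main result is the convergence theorem given as Theorems 1 and 2 of \cite{duan}, and with low-dimensional hypotheses as Theorem 3.\footnote{Statements and theorem numbers from \cite{duan} and \cite{sun} refer to the arXiv versions.} Their Lyapunov function is quartic in the consensus errors and contains products of errors and gains. Its weights come from the diagonal stability theorem for $M$-matrices. After several families of cross terms are absorbed, Barbalat's lemma gives convergence. A second Lyapunov computation is made for Theorem 3.

The closest antecedent of the method used here is the work of Sun et al. \cite{sun}. They studied $\dot x=(A-BK(t))x$, where $K(t)$ is diagonal and $B$ is an $H$-matrix with positive diagonal, by column diagonal dominance in a weighted $1$-norm \cite[Lemma 3 and Theorem 4]{sun}. They also considered integral adaptation without a second gain. We use the same kind of norm. Their setting, however, gives every state coordinate its own gain, and their decay estimate applies once all gains have passed a threshold. In the present problem no adaptive gain acts on the state estimation error, and some gains may stay below the threshold forever. An estimate valid for all values of the gains is therefore needed.

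Several other ingredients have precedents. Linear Lyapunov functions are standard for positive systems \cite{rantzer}. Reading an integral adaptive law as an $L_2$ bound is classical in high-gain control \cite{bw}. The positive part of a gain deficit appears in the estimates of deadzone-adapted control \cite{kk}. None of the results of these works is assumed below.

\subsection{Contributions}
The strategy and its convergence theorem are due to \cite{duan}. For strongly connected graphs with at least two nodes, and under the Hurwitz conditions of \cite{duan}, this paper contributes the following.
\begin{enumerate}
\item The convergence theorem is proved from one scalar inequality and one exact integration, for all initial conditions ({\bf Theorems \ref{t1} and \ref{t2}}). Beyond elementary facts about differential equations, only Lyapunov's matrix inequality for a Hurwitz matrix is used.
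\item The quadratic coupling gain is shown to be unnecessary for noise-free convergence ({\bf Corollary \ref{c1}}).
\item The low-dimensional conditions are shown to be equivalent to the original ones ({\bf Theorem \ref{t3}}), and pure estimation becomes a special case ({\bf Corollary \ref{c2}}). Neither needs a further Lyapunov function.
\item The same scalar inequality bounds the state under the robust adaptive law of \cite{duan}, when the noises and the derivative of the measurement noise are bounded ({\bf Theorem \ref{t4}}).
\end{enumerate}
A separate assertion of \cite{duan}, that controllability and observability guarantee the existence of gains meeting the Hurwitz conditions, is not reproved. Remark \ref{r:ex} gives a counterexample to it.

\subsection{Organization and Notations}
Section \ref{s2} recalls the problem and the strategy. Section \ref{s3} treats convergence, and Section \ref{s4} treats the conditions on the gains. Sections \ref{s5} and \ref{s6} cover pure estimation and noisy plants. Section \ref{s7} concludes, and the appendices hold the remaining proofs.

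The Euclidean norm is $\|\cdot\|$ and the $1$-norm is $\|\cdot\|_1$. The vector $\mathbf 1_q\in\mathbb R^q$ has all entries equal to one, $\col$ stacks its arguments vertically, and $\otimes$ is the Kronecker product. Vector inequalities are entrywise. We write $a_+=\max\{a,0\}$ and set $\sgn 0=0$. The square integrable functions on $[0,\infty)$ form the space $L_2$.

\section{Problem Formulation}\label{s2}

\subsection{Model Description}
A plant shared by $N\ge2$ nodes is given by
\begin{equation}\label{plant}
\dot x=Ax+\sum_{i=1}^NB_iu_i,\qquad y_i=C_ix,
\end{equation}
where $x\in\mathbb R^n$. Node $i\in\mathcal V=\{1,\ldots,N\}$ measures $y_i\in\mathbb R^{m_i}$ and applies $u_i$. Put $m=\sum_im_i$, $y=\col(y_i)$, $\mathcal B=[B_1,\ldots,B_N]$, and $\mathcal C=\col(C_i)$.

\subsection{Graph Theory}
Let $a_{ij}=1$ if node $i$ receives information from node $j\ne i$, and $a_{ij}=0$ otherwise. The Laplacian $\mathcal L$ acts by $(\mathcal Lv)_i=\sum_la_{il}(v_i-v_l)$.

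\begin{assumption}\label{a1}
The communication graph is strongly connected.
\end{assumption}

Define $\mathcal A_i=\diag(a_{i1}I_{m_1},\ldots,a_{iN}I_{m_N})$ and
\[
\hat{\mathcal L}=\mathcal L\otimes I_m+\diag(\mathcal A_1,\ldots,\mathcal A_N).
\]
The off-diagonal entries of $\hat{\mathcal L}$ are nonpositive. The convention $N\ge2$ is implicit in \cite{duan}, where $\hat{\mathcal L}$ is nonsingular; for a single node, $\hat{\mathcal L}=0$.

\begin{lemma}\label{l1}
Under Assumption \ref{a1}, $\hat{\mathcal L}$ is invertible, and there is a vector $p$ with positive entries such that $p^T\hat{\mathcal L}=\mathbf 1_{Nm}^T$.
\end{lemma}

This is a standard property of $M$-matrices \cite{bp}. A direct proof is included in Appendix \ref{pl1}.

\subsection{Estimator and Controller Structure}
Given gain matrices $K_i$ and $F_i$, write $\mathcal K=\col(K_i)$, $\mathcal F=[F_1,\ldots,F_N]$, and $\bar A=A+\mathcal{BK}$. In the strategy of \cite{duan}, node $i$ keeps an estimate $\hat y_{ij}$ of every $y_j$, an estimate $\hat x_i$ of $x$, and a scalar gain $\gamma_i$:
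\begin{align}
\dot{\hat y}_{ij}&=-(\gamma_i+\psi_{ij})\zeta_{ij}+C_j\bar A\hat x_i,\label{yhat}\\
\dot\gamma_i&=\textstyle\sum_{j}\psi_{ij},\qquad \psi_{ij}=\mu\|\zeta_{ij}\|^2,\label{gam}\\
\dot{\hat x}_i&=\bar A\hat x_i+\textstyle\sum_{j}F_j(C_j\hat x_i-\hat y_{ij}),\label{xhat}\\
u_i&=K_i\hat x_i.\label{u}
\end{align}
Here $\mu>0$ is arbitrary, and the consensus errors are
\[
\zeta_{ij}=\sum_{l=1}^Na_{il}(\hat y_{ij}-\hat y_{lj})+a_{ij}(\hat y_{ij}-y_j).
\]

\begin{problem}\label{p1}
Ensure that every closed-loop solution exists on $[0,\infty)$ and that $\hat y_{ij}-y_j\to0$, $\hat x_i-x\to0$, and $x\to0$ as $t\to\infty$, for all $i,j\in\mathcal V$.
\end{problem}

\section{State Estimation and Stabilization Performance Analysis}\label{s3}
Introduce the errors of node $i$,
\[
\tilde x_i=\hat x_i-x,\quad \tilde y_i=\col_j(\hat y_{ij}-y_j),\quad \zeta_i=\col_j(\zeta_{ij}),
\]
and stack them over $i$ into $\tilde x$, $\tilde y$, and $\zeta$. Then $\zeta=\hat{\mathcal L}\tilde y$. With $\bar{\mathcal B}=[B_1K_1,\ldots,B_NK_N]$, the plant equation becomes
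\begin{equation}\label{xdot}
\dot x=\bar Ax+\bar{\mathcal B}\tilde x.
\end{equation}
Let $D_i=\diag_j((\gamma_i+\psi_{ij})I_{m_j})$. From \eqref{yhat}, \eqref{xhat}, and \eqref{xdot},
\begin{align*}
\dot{\tilde x}_i&=(\bar A+\mathcal{FC})\tilde x_i-\bar{\mathcal B}\tilde x-\mathcal F\tilde y_i,\\
\dot{\tilde y}_i&=-D_i\zeta_i+\mathcal C(\bar A\tilde x_i-\bar{\mathcal B}\tilde x).
\end{align*}
Under Assumption \ref{a1}, the error system is therefore
\begin{equation}\label{err}
\begin{aligned}
\dot{\tilde x}&=A_{cl}\tilde x+H\zeta,\\
\dot\zeta&=-\hat{\mathcal L}D\zeta+E\tilde x,\qquad \dot\gamma_i=\mu\|\zeta_i\|^2,
\end{aligned}
\end{equation}
where $D=\diag(D_1,\ldots,D_N)$ and
\[
A_{cl}=I_N\otimes(\bar A+\mathcal{FC})-\mathbf 1_N\otimes\bar{\mathcal B}.
\]
The other two matrices are $H=-(I_N\otimes\mathcal F)\hat{\mathcal L}^{-1}$ and $E=\hat{\mathcal L}(I_N\otimes\mathcal C\bar A-\mathbf 1_N\otimes\mathcal C\bar{\mathcal B})$. We only use the fact that they are constant.

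\begin{theorem}\label{t1}
Let Assumption \ref{a1} hold and let $A_{cl}$ be Hurwitz. For every initial condition, with arbitrary real $\gamma_i(0)$, the solution of \eqref{plant}--\eqref{u} exists on $[0,\infty)$. The errors $\tilde x$ and $\tilde y$ belong to $L_2$ and tend to zero, and every $\gamma_i$ has a finite limit.
\end{theorem}

Appendix \ref{pt1} contains the proof. Its plan is as follows. For a fixed norm $V$ of $(\zeta,\tilde x)$ and constants $\delta,\beta>0$,
\[
\dot V\le-\delta V+h,\qquad h=\sum_i(\beta-\gamma_i)_+\|\zeta_i\|_1.
\]
By the adaptive law, $h^2$ is at most a constant multiple of $-\frac{d}{dt}\sum_i(\beta-\gamma_i)_+^3$. Hence $h\in L_2$, whether or not any gain reaches $\beta$, and this forces $V\to0$.

\begin{theorem}\label{t2}
Let Assumption \ref{a1} hold and let $\bar A$ and $A_{cl}$ be Hurwitz. Then the strategy \eqref{yhat}--\eqref{u} solves Problem \ref{p1}.
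\end{theorem}

Indeed, Theorem \ref{t1} gives everything except $x\to0$. That limit holds because \eqref{xdot} is a Hurwitz linear system whose input tends to zero. Theorems \ref{t1} and \ref{t2} contain Theorems 1 and 2 of \cite{duan}.

The proof of Theorem \ref{t1} uses the term $\psi_{ij}$ in \eqref{yhat} only through $\gamma_i+\psi_{ij}\ge\gamma_i$. It therefore proves the next statement as well.

\begin{corollary}\label{c1}
Theorems \ref{t1} and \ref{t2} remain true if $\gamma_i+\psi_{ij}$ in \eqref{yhat} is replaced by $\gamma_i$, with \eqref{gam} unchanged.
\end{corollary}

\begin{remark}
A fixed quadratic form need not decrease along $\dot\zeta=-\hat{\mathcal L}D\zeta$ when the entries of $D$ differ widely. The proof in \cite{duan} restores symmetry by placing the gains inside the Lyapunov function, through the terms $(2\gamma_i+\psi_{ij})\psi_{ij}$, and must then control their derivatives. A weighted $1$-norm treats each column of $\hat{\mathcal L}D$ separately, and $D$ merely rescales the columns. One norm thus serves for all nonnegative diagonal $D$, and these cross terms never arise.
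\end{remark}

\section{Conditions on the Estimator and Controller Gains}\label{s4}
The condition on $A_{cl}$ reduces to conditions on $n\times n$ matrices by linear algebra alone. This recovers \cite[Theorem 3]{duan}.

\begin{theorem}\label{t3}
The matrix $A_{cl}$ is Hurwitz if and only if $A+\mathcal{FC}$ and $A+\mathcal{BK}+\mathcal{FC}$ are Hurwitz. Consequently, under Assumption \ref{a1}, the strategy \eqref{yhat}--\eqref{u} solves Problem \ref{p1} whenever these two matrices and $A+\mathcal{BK}$ are Hurwitz.
\end{theorem}

To see this, write $\dot\xi=A_{cl}\xi$ in the coordinates $\xi_1$ and $e_i=\xi_i-\xi_1$, $i\ge2$. Since $\sum_iB_iK_i=\mathcal{BK}$,
\begin{align*}
\dot\xi_1&=(A+\mathcal{FC})\xi_1-\textstyle\sum_{i\ge2}B_iK_ie_i,\\
\dot e_i&=(A+\mathcal{BK}+\mathcal{FC})e_i.
\end{align*}
This system is block triangular, which proves the equivalence. The second assertion follows from Theorem \ref{t2}.

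\begin{remark}\label{r:ex}
Suitable gains need not exist. The three conditions make the observer-based controller both stabilizing and stable, which is possible only for plants with the parity interlacing property \cite{ybl}. For a direct check, take at every node the following controllable and observable realization of the textbook example $(s-1)/(s(s-2))$:
\[
A=\begin{bmatrix}0&1\\0&2\end{bmatrix},\quad B_i=\begin{bmatrix}0\\1\end{bmatrix},\quad C_i=\begin{bmatrix}-1&1\end{bmatrix}.
\]
With $\sum_iK_i=[k_1,k_2]$ and $\sum_iF_i=[f_1,f_2]^T$,
\begin{align*}
\det(I-A-\mathcal{BK})&=-(1+k_1+k_2),\\
\det(I-A-\mathcal{FC})&=-(1+f_1),\\
\det(I-\bar A-\mathcal{FC})&=-(1+f_1)(1+k_1+k_2).
\end{align*}
These numbers cannot all be positive, whereas $\det(I-X)>0$ for every real Hurwitz matrix $X$. Thus \cite[Theorem 4]{duan}, which would supply such gains for every controllable and observable plant, fails as stated. The convergence theorems assume the Hurwitz conditions and are unaffected.
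\end{remark}

\section{Application to Pure State Estimation}\label{s5}
Theorem \ref{t1} does not require $\bar A$ to be Hurwitz. If $\mathcal B=0$ and $\mathcal K=0$, then $A_{cl}=I_N\otimes(A+\mathcal{FC})$, so \cite[Theorem 5]{duan} is a special case.

\begin{corollary}\label{c2}
Let Assumption \ref{a1} hold and let $A+\mathcal{FC}$ be Hurwitz. For the plant $\dot x=Ax$, $y_i=C_ix$, the estimator \eqref{yhat}--\eqref{xhat} with $\bar A=A$ achieves $\hat x_i-x\to0$ for every $i\in\mathcal V$.
\end{corollary}

\section{Robust Estimator and Controller Analysis}\label{s6}
Consider now the noisy plant
\begin{equation}\label{noisy}
\dot x=Ax+\sum_iB_iu_i+\omega,\qquad y=\mathcal Cx+\nu,
\end{equation}
where $\omega$ is continuous, $\nu$ is continuously differentiable, and $\|\omega\|,\|\nu\|,\|\dot\nu\|\le\eta$ at all times. For this plant, \cite{duan} replaces the adaptive law in \eqref{gam} by
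\begin{equation}\label{leak}
\dot\gamma_i=-\epsilon(\gamma_i-1)^2+\mu\|\zeta_i\|^2,\quad \gamma_i(0)>1,\quad\epsilon>0.
\end{equation}

\begin{theorem}\label{t4}
Let Assumption \ref{a1} hold and let $\bar A$ and $A_{cl}$ be Hurwitz. Apply \eqref{yhat}--\eqref{u}, with the adaptive law \eqref{leak}, to the plant \eqref{noisy}. Then every solution exists on $[0,\infty)$, every $\gamma_i$ is bounded, and
\[
\|x(t)\|\le Me^{-\lambda t}+\kappa(\eta+\mu^{-1/2}).
\]
The constants $\lambda,\kappa>0$ depend only on the plant matrices, the graph, $\mathcal K$, and $\mathcal F$. The constant $M$ depends also on the initial condition.
\end{theorem}

The proof is in Appendix \ref{pt4}, and it does use the quadratic gain in \eqref{yhat}. The theorem is a counterpart of \cite[Theorem 6]{duan} with a different residual radius. No comparison between the two radii is claimed.

\section{Conclusion}\label{s7}
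The convergence theorem of \cite{duan} has been derived from a gain-independent norm of the errors and an exact integration of the adaptive law. The argument needs a strongly connected graph and the original Hurwitz conditions. It shows that, in the absence of noise, the integral gain alone is enough for this strategy over directed graphs.

\section{Appendices}

\subsection{Proof of Lemma \ref{l1}}\label{pl1}
After a permutation of coordinates, $\hat{\mathcal L}$ is block diagonal with blocks $\mathcal L^j=\mathcal L+\diag(a_{1j},\ldots,a_{Nj})$. Suppose that $\mathcal L^jv\ge0$ and that $v$ has a negative minimum, attained at $i$. In
\[
0\le(\mathcal L^jv)_i=\sum_la_{il}(v_i-v_l)+a_{ij}v_i,
\]
every term on the right is nonpositive, and hence zero. So $a_{ij}=0$, and the minimum is also attained at every $l$ with $a_{il}=1$. By strong connectivity it is attained at all nodes. Then no node receives information from $j$, which contradicts Assumption \ref{a1}.

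Thus $\hat{\mathcal L}v\ge0$ implies $v\ge0$. Applied to $\pm v$ in the kernel, this shows that $\hat{\mathcal L}$ is invertible. Applied to the columns of $\hat{\mathcal L}^{-1}$, it shows that they are nonnegative. They are also nonzero, so $p^T=\mathbf 1_{Nm}^T\hat{\mathcal L}^{-1}$ has positive entries. \hfill$\Box$

\subsection{Proof of Theorem \ref{t1}}\label{pt1}
The closed-loop vector field is polynomial, so there is a unique solution on a maximal interval $[0,t_*)$. Let $z_k$ be the scalar entries of $\zeta$ and $d_k$ the diagonal entries of $D$. If $z_k$ belongs to $\zeta_i$, then $d_k\ge\gamma_i\ge\gamma_i(0)$. Hence there is a constant $r\ge0$ with $d_k+r\ge0$ for all $k$ and $t$. For nonnegative initial gains, take $r=0$.

\emph{Step 1: A scalar inequality.}
Since $A_{cl}$ is Hurwitz, there are a positive definite $Q$ and $\delta>0$ such that $QA_{cl}+A_{cl}^TQ\preceq-4\delta Q$. With $p$ from Lemma \ref{l1}, set
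\[
U=\sum_kp_k|z_k|,\qquad S=(\tilde x^TQ\tilde x)^{1/2}.
\]
The functions $|z_k|$ and $S$ are locally Lipschitz in $t$, and all derivatives below are taken almost everywhere. A nonnegative function has derivative zero at every interior zero where it is differentiable. In particular, $\frac{d}{dt}|z_k|=\sgn(z_k)\dot z_k$.

We have $\hat{\mathcal L}_{kl}\sgn(z_k)z_l\ge\hat{\mathcal L}_{kl}|z_l|$ for all $k,l$, because equality holds for $k=l$ and $\hat{\mathcal L}_{kl}\le0$ for $k\ne l$. Multiply by $p_k(d_l+r)\ge0$, sum over $k$ and $l$, and use $\sum_kp_k\hat{\mathcal L}_{kl}=1$ to get
\begin{equation}\label{sign}
\sum_kp_k\sgn(z_k)\big[\hat{\mathcal L}(D+rI)\zeta\big]_k\ge\sum_l(d_l+r)|z_l|.
\end{equation}
By \eqref{err}, $\dot\zeta=-\hat{\mathcal L}(D+rI)\zeta+r\hat{\mathcal L}\zeta+E\tilde x$, and the last two terms are linear with constant coefficients. Hence, for a sufficiently large constant $c>0$,
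\begin{align}
\dot U&\le-\sum_kd_k|z_k|+c\|\zeta\|_1+cS,\label{U}\\
\dot S&\le-2\delta S+c\|\zeta\|_1.\label{S}
\end{align}
Here \eqref{U} follows from \eqref{sign}. Where $S>0$, \eqref{S} follows from
\[
S\dot S=\tilde x^TQ(A_{cl}\tilde x+H\zeta)\le-2\delta S^2+S\|Q^{1/2}H\zeta\|,
\]
and where $S=0$ it holds because $\dot S=0$.

Put $V=U+(c/\delta)S$, which is a norm of $(\zeta,\tilde x)$, and $\beta=c+c^2/\delta+\delta\max_kp_k$. Adding $c/\delta$ times \eqref{S} to \eqref{U} gives
\begin{equation}\label{key}
\dot V+\delta V\le\sum_k(\beta-d_k)|z_k|.
\end{equation}

\emph{Step 2: The driving term is square integrable.}
The right side of \eqref{key} is at most $h=\sum_i(\beta-\gamma_i)_+\|\zeta_i\|_1$. By the Cauchy--Schwarz inequality and $\dot\gamma_i=\mu\|\zeta_i\|^2$,
\begin{align*}
h^2&\le Nm\sum_i(\beta-\gamma_i)_+^2\|\zeta_i\|^2\\
&=-\frac{Nm}{3\mu}\frac{d}{dt}\sum_i(\beta-\gamma_i)_+^3.
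\end{align*}
Therefore
\begin{equation}\label{h}
\int_0^{t_*}h^2\le\frac{Nm}{3\mu}\sum_i(\beta-\gamma_i(0))_+^3<\infty.
\end{equation}

\emph{Step 3: Convergence.}
From $\dot V\le-\delta V+h$ and $2Vh\le\delta V^2+h^2/\delta$ we obtain $\frac{d}{dt}V^2\le-\delta V^2+h^2/\delta$. Thus, for $0\le\tau\le t<t_*$,
\begin{equation}\label{int}
V(t)^2+\delta\int_\tau^tV^2\le V(\tau)^2+\frac1\delta\int_\tau^{t_*}h^2.
\end{equation}
With $\tau=0$, this shows that $V$ is bounded and square integrable on $[0,t_*)$. The same then holds for $\tilde x$, $\zeta$, and $\tilde y=\hat{\mathcal L}^{-1}\zeta$. Consequently $\gamma_i(t)=\gamma_i(0)+\mu\int_0^t\|\zeta_i\|^2$ has a finite limit. The state $x$ solves the linear equation \eqref{xdot} with a bounded input, so no variable escapes in finite time, and $t_*=\infty$.

Finally, $V\in L_2$ provides times $\tau\to\infty$ along which $V(\tau)\to0$. By \eqref{h}, the right side of \eqref{int} tends to zero along these times. It bounds $V(t)^2$ for all $t\ge\tau$, so $V\to0$. Hence $\tilde x\to0$ and $\tilde y\to0$. \hfill$\Box$

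\subsection{Proof of Theorem \ref{t4}}\label{pt4}
Comparison with the constant solution $1$ of $\dot g=-\epsilon(g-1)^2$ gives $\gamma_i\ge1$. Step 1 of Appendix \ref{pt1} can therefore be run with $r=0$, and its constants depend only on the plant matrices, the graph, $\mathcal K$, and $\mathcal F$. So do $c_1$ and $c_2$ below.

The noise adds $-\mathbf 1_N\otimes(\mathcal F\nu+\omega)$ to $\dot{\tilde x}$ and $-\hat{\mathcal L}(\mathbf 1_N\otimes(\mathcal C\omega+\dot\nu))$ to $\dot\zeta$. It thus adds at most $c_1\eta$ to the right side of \eqref{key}. Since $d_k\ge\mu z_k^2$, the term $(\beta-d_k)|z_k|$ is positive only if $|z_k|<\sqrt{\beta/\mu}$, so it never exceeds $\beta\sqrt{\beta/\mu}$. Hence $\dot V\le-\delta V+c_2(\eta+\mu^{-1/2})$, and
\[
V(t)\le e^{-\delta t}V(0)+\frac{c_2}{\delta}(\eta+\mu^{-1/2})
\]
on the interval of existence. In particular $\zeta$ is bounded. By \eqref{leak}, $\dot\gamma_i<0$ whenever $\gamma_i$ is large, so $\gamma_i$ is bounded. Variation of constants in $\dot x=\bar Ax+\bar{\mathcal B}\tilde x+\omega$ now gives the stated bound, for any $\lambda\in(0,\delta)$ such that $\bar A+\lambda I$ is Hurwitz. All variables are bounded, so the solution exists on $[0,\infty)$. \hfill$\Box$

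\begin{thebibliography}{99}

\bibitem{li}
Z. Li, G. Wen, Z. Duan, and W. Ren, ``Designing fully distributed consensus protocols for linear multi-agent systems with directed graphs,'' \emph{IEEE Trans. Autom. Control}, vol. 60, no. 4, pp. 1152--1157, 2015.

\bibitem{lv}
Y. Lv, Z. Li, Z. Duan, and G. Feng, ``Novel distributed robust adaptive consensus protocols for linear multi-agent systems with directed graphs and external disturbances,'' arXiv:1511.01331, 2015.

\bibitem{hou}
X. Hou, X. Zong, and Y. He, ``Fully distributed consensus control for stochastic multi-agent systems under undirected and directed topologies,'' arXiv:2603.13862, 2026.

\bibitem{zhao}
R. Zhao, G. Yang, B. Chen, and T. Parisini, ``Distributed output-feedback control for linear multichannel systems,'' arXiv:2611.18085, 2026.

\bibitem{duan}
P. Duan, Y. Lv, G. Wen, and M. Ogorza{\l}ek, ``A framework on fully distributed state estimation and cooperative stabilization of LTI plants,'' arXiv:2309.12081, 2023. Journal version: \emph{IEEE Trans. Autom. Control}, vol. 69, pp. 6746--6761, 2024.

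\bibitem{sun}
Z. Sun, A. Rantzer, Z. Li, and A. Robertsson, ``Distributed adaptive stabilization,'' \emph{Automatica}, vol. 129, 2021; arXiv:2105.14004.

\bibitem{rantzer}
A. Rantzer, ``Scalable control of positive systems,'' \emph{Eur. J. Control}, vol. 24, pp. 72--80, 2015.

\bibitem{bw}
C. I. Byrnes and J. C. Willems, ``Adaptive stabilization of multivariable linear systems,'' in \emph{Proc. 23rd IEEE Conf. Decision and Control}, 1984.

\bibitem{kk}
I. Karafyllis and M. Krstic, ``Deadzone-adapted disturbance suppression control for global practical IOS and zero asymptotic gain to matched uncertainties,'' \emph{Syst. Control Lett.}, 2024.

\bibitem{bp}
A. Berman and R. J. Plemmons, \emph{Nonnegative Matrices in the Mathematical Sciences}. Philadelphia, PA: SIAM, 1994.

\bibitem{ybl}
D. C. Youla, J. J. Bongiorno, and C. N. Lu, ``Single-loop feedback-stabilization of linear multivariable dynamical plants,'' \emph{Automatica}, vol. 10, no. 2, pp. 159--173, 1974.

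\end{thebibliography}
\end{document}
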